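# Spurious minima and a sharp forcing threshold in the training of fully observed PLRNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized teacher forcing (GTF) stabilizes the training of recurrent neural networks (RNNs) by mixing the data into the network state with weight $\alpha$. For piecewise-linear RNNs (PLRNNs) of weight norm at most $r$, Eisenmann et al. proved that $q=(1-\alpha)r<1$ excludes degenerate transcritical bifurcations. We determine how far this can be strengthened into a guarantee for training, for fully observed PLRNNs with squared loss and fixed $\alpha$. For sequences of at most $T$ steps, let $\kappa=q^2+q^4+\dots+q^{2(T-1)}$. If $\kappa<1$, the worst ratio between a local and the global minimum under the norm bound, over all data and dimensions, is exactly $\big((1+\kappa)/(1-\kappa)\big)^2$. If $\kappa>1$, there are noise-free data on which gradient descent with small steps is trapped at positive loss from every sufficiently small initialization. If also $r>1$, these data can come from an oscillating network while every network in the trap converges to a fixed point. Spurious minima are thus absent for all noise-free data precisely when $\alpha\ge 1-1/(\sqrt2\,r)$, whereas $\alpha>1-1/r$ already removes the bifurcations.

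## 1 Introduction

RNNs are widely used to reconstruct dynamical systems from time series. Training moves an RNN through parameter space, where it may cross bifurcations and meet diverging gradients [1, 3]. GTF [2, 3] counters this by pulling the state toward the data at every step. Eisenmann, Monfared, Göring and Durstewitz [1, Theorem 4] proved that sufficiently strong forcing prevents degenerate transcritical bifurcations (DTBs) in PLRNNs. They proposed this as an explanation for the success of GTF, which they observed to steer networks into the correct dynamical regime.

This suggests a stronger statement. At $\alpha=1$ the loss of a fully observed PLRNN is convex. One might hope that gradient descent keeps finding the correct network as $\alpha$ is lowered, for as long as the forced dynamics remain contracting. We show that this fails, and find exactly where.

We make two contributions. First, we bound the loss at every local minimum relative to the best loss under the same norm bound. This holds for arbitrary data and gives a convergence guarantee for projected gradient descent. Second, for every $\alpha<1$, $r$ and $T\ge2$, we construct data for networks with $T+2$ units which show that both the bound and its range of validity are optimal. Beyond that range, yet within the range covered by [1], training on noise-free data can end in the wrong dynamical regime.

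## 2 Related Work

**Forcing and loss landscapes.** Interpolation between model states and data goes back to Doya [3]. Hess et al. [2] proved that it bounds products of Jacobians, and [1] derived the absence of DTBs. Coupling to data [8] and multiple shooting [7] are used similarly to smooth cost functions, and Ribeiro et al. [7] bound the resulting Lipschitz constants. Recent work studies parallel training with GTF [9], the local curvature of forced losses [10], and their regularizing effects [11]. We know of no earlier bound on the quality of local minima of the GTF loss.

**Local minima in recurrent models.** For linear systems, passivity conditions are known to exclude spurious minima of the output error [4, 5, 6]. The closest result is due to Hardt, Ma and Recht [4]. They prove that projected stochastic gradient descent learns a linear system whose reversed characteristic polynomial maps the unit circle into a wedge. The constant $1/\sqrt2$ appears there too, in a sufficient condition on the $\ell_1$ norm of the coefficients. We borrow from this work the idea of testing the gradient against the direction to a reference parameter, and the resulting descent argument. Our inequality covers nonlinear networks and arbitrary data, and we prove it sharp at every horizon. Allen-Zhu et al. [12] prove convergence for ReLU RNNs by a different route, which requires large width. Spurious minima are well known in feedforward ReLU networks [13], and sharp thresholds for their absence have been found in matrix recovery [14].

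## 3 Theoretical analysis

### 3.1 The GTF loss in PLRNN parameter space

A PLRNN with $M$ units is the map

$$F_\theta(z)=Az+W\phi(z)+h,\qquad \theta=(A,W,h),$$

where $A$ is diagonal, $W$ is off-diagonal and $\phi(z)=\max(z,0)$. It is linear in $\theta$. Matrices carry the spectral norm, and parameter space carries the Euclidean norm of all entries. As in [1], we measure the size of a network by $\|A\|+\|W\|$, and set

$$\Theta_r=\{\theta:\|A\|+\|W\|\le r\}.$$

This set is convex, and each of its networks is $r$-Lipschitz.

A *data set of horizon $T$* is a finite list of sequences $(x_0,\dots,x_{T'})$ in $\mathbb R^M$, each with its own length $T'\le T$. On each sequence, GTF with parameter $\alpha\in[0,1]$ computes

$$z_0=x_0,\qquad \tilde z_t=(1-\alpha)z_t+\alpha x_t,\qquad z_{t+1}=F_\theta(\tilde z_t).$$

The loss $\mathcal L(\theta)$ is the sum of $\|z_t-x_t\|^2$ over all times and sequences. We write $\mathcal L^*=\inf_{\Theta_r}\mathcal L$. The data are *noise-free* if all sequences are orbit segments of one network $\theta^*\in\Theta_r$, the *teacher*. In that case $\mathcal L^*=0$.

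A *BPTT gradient* is any vector obtained by back-propagation through time, where each occurrence of $\phi'(0)$ may take any value in $[0,1]$. Gradient descent may use any of these vectors.

A *trap* is a closed ball with center $\theta_c$ such that $\langle g,\theta-\theta_c\rangle>0$ for every boundary point $\theta$ and every BPTT gradient $g$ at $\theta$. A trap has a local minimum in its interior, and gradient descent with small steps cannot leave it. It also survives small perturbations of the data (Appx. A.1).

All results are expressed through

$$q=(1-\alpha)r,\qquad \kappa=\sum_{j=1}^{T-1}q^{2j},\qquad R(\kappa)=\Big(\frac{1+\kappa}{1-\kappa}\Big)^2,$$

with $R(1)=\infty$. The guarantee against DTBs in [1] holds for $q<1$.

### 3.2 Local minima under strong forcing

The first theorem is an approximate form of convexity.

**Theorem 1.** *Consider any data set of horizon $T$, in any dimension.*

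*(i) Let $\kappa<1$ and $\gamma=(1-\kappa)/(1+\kappa)$. For all $\theta,\theta'\in\Theta_r$ and every BPTT gradient $g$ at $\theta$,*

$$\langle g,\theta-\theta'\rangle\ \ge\ \gamma\,\mathcal L(\theta)-\gamma^{-1}\mathcal L(\theta').\tag{1}$$

*Consequently, every local minimum of $\mathcal L$ on $\Theta_r$ has loss at most $R(\kappa)\,\mathcal L^*$.*

*(ii) If $\kappa\le1$ and the data are noise-free, every trap contained in $\Theta_r$ contains the teacher.*

*Both statements also hold with an input term $Cs_t$ in the network and $C$ trainable.*

*Proof.* See Appx. A.2.1.

Inequality (1) also controls training. Let $K\subset\Theta_r$ be compact and convex. The derivatives of the states are bounded on $K$, so there is $\Gamma>0$ with $\|g\|^2\le\Gamma\mathcal L(\theta)$ on $K$.

**Corollary 1.** *Let $\kappa<1$ and $0<\epsilon<1$. Gradient descent projected onto $K$, with step size $\eta=2\epsilon\gamma/\Gamma$ and any start $\theta_0\in K$, satisfies for every $\theta'\in K$*

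$$\frac1n\sum_{j<n}\mathcal L(\theta_j)\ \le\ \frac1{1-\epsilon}\Big(R(\kappa)\,\mathcal L(\theta')+\frac{\|\theta_0-\theta'\|^2}{2\eta\gamma n}\Big).$$

*Proof.* See Appx. A.2.2.

For noise-free data with a teacher in $K$, the average loss is therefore $O(1/n)$. The teacher itself need not be contracting, since $r$ may exceed $1$.

## 4 Loss landscapes and dynamical regimes

### 4.1 Traps in training

Our main result is that nothing better than Theorem 1 holds.

**Theorem 2.** *Let $0\le\alpha<1$, $r>0$, $T\ge2$ and $M=T+2$, with all parameters trainable and no inputs.*

*(i) If $\kappa\le1$, then for every $1\le R'<R(\kappa)$ there are a data set of horizon $T$ and a trap $B$ in the interior of $\Theta_r$ with $\min_B\mathcal L>R'\mathcal L^*$.*

*(ii) If $\kappa>1$, there are a noise-free data set of horizon $T$ and a trap $B$ in the interior of $\Theta_r$ with $\min_B\mathcal L>0$. If also $r>1$, they can be chosen so that the teacher has a stable cycle and no stable fixed point, while every network in $B$ has a globally attracting fixed point.*

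*In both cases, unconstrained gradient descent with a sufficiently small constant step size enters $B$ and stays there, from every start in a neighborhood of $\theta=0$.*

*Proof.* See Appx. A.2.3.

The example is a ring along which a pulse travels. In the trapped network one connection has the wrong sign, and the unit feeding it is switched off when the pulse should arrive. Switching that unit on improves one prediction, but it sends a wrong signal through the next $T-1$ steps. The damage outweighs the gain when $\kappa>1$. The data also oppose any change of the connection by itself.

For long sequences the two theorems meet at a single constant.

**Corollary 2.** *Fix $\alpha\in[0,1]$ and $r>0$. Every local minimum on $\Theta_r$ is global for all noise-free data sets, of all horizons and dimensions, if and only if*

$$\alpha\ \ge\ 1-\frac1{\sqrt2\,r}.$$

*If inputs are allowed, the same threshold holds for data consisting of a single time series.*

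*Proof.* See Appx. A.2.4.

### 4.2 Implications for choosing the forcing

The critical value of $q$, at which $\kappa=1$, approaches its limit quickly:

| Horizon $T$ | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| Critical $q$ | 1 | 0.786 | 0.737 | 0.720 | 0.707 |

Five units and three steps thus suffice for a noise-free trap in the DTB-free range $q<1$. For $q<1/\sqrt2$, the worst ratio over all horizons is $(1-2q^2)^{-2}$.

The results also give a reason to start training at $\alpha=1$, as the annealing protocol of [2] does. The GTF error at time $t$ differs from the one-step error $F_\theta(x_{t-1})-x_t$ by at most $q\|z_{t-1}-x_{t-1}\|$. For $q<1$, the convex loss at $\alpha=1$ therefore lies between $(1-q)^2\mathcal L$ and $(1+q)^2\mathcal L$ on $\Theta_r$. Its minimizer on $\Theta_r$ has GTF loss at most $\big((1+q)/(1-q)\big)^2\mathcal L^*$. By Theorem 2, a start near zero admits no finite factor once $\kappa\ge1$.

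## 5 Discussion

Contraction of the forced dynamics controls the size of gradients, but not their direction. For $1/\sqrt2<q<1$, GTF excludes DTBs and still permits traps in the wrong dynamical regime. Below this range, the worst-case cost of local search is now known exactly.

These are worst-case results. The data in Theorem 2 are designed, have unequal lengths, and are not samples from an attractor. The results concern the GTF loss and do not imply computational hardness. Theorem 1 needs full observation and a network that is linear in its parameters, so it does not cover a trained hidden layer or decoder. The thresholds for those architectures, and for a fixed small number of units, remain open.

## References

[1] L. Eisenmann, Z. Monfared, N. Göring, D. Durstewitz. Bifurcations and loss jumps in RNN training. NeurIPS, 2023. arXiv:2310.17561.

[2] F. Hess, Z. Monfared, M. Brenner, D. Durstewitz. Generalized teacher forcing for learning chaotic dynamics. ICML, 2023.

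[3] K. Doya. Bifurcations in the learning of recurrent neural networks. IEEE ISCAS, 1992.

[4] M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. JMLR 19, 2018.

[5] T. Söderström, P. Stoica. Some properties of the output error method. Automatica 18, 1982.

[6] D. Eckhard, A. S. Bazanella, C. Rojas, H. Hjalmarsson. On the convergence of the prediction error method to its global minimum. IFAC Symposium on System Identification, 2012.

[7] A. H. Ribeiro, K. Tiels, J. Umenberger, T. B. Schön, L. A. Aguirre. On the smoothness of nonlinear system identification. Automatica 121, 2020.

[8] H. Abarbanel, D. Creveling, R. Farsian, M. Kostuk. Dynamical state and parameter estimation. SIAM J. Appl. Dyn. Syst. 8, 2009.

[9] F. Hess, F. Götz, D. Durstewitz. Parallel-in-time training of recurrent neural networks for dynamical systems reconstruction. arXiv:2605.12683.

[10] A. Herz, D. Durstewitz, G. Koppe. Teacher forcing as generalized Bayes: optimization geometry mismatch in switching surrogates for chaotic dynamics. arXiv:2604.25904.

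[11] S. Tomonaga, K. Doya. Teacher forcing variants as implicit regularizers: a perturbation analysis with application to opportunistic teacher forcing. arXiv:2612.03785.

[12] Z. Allen-Zhu, Y. Li, Z. Song. On the convergence rate of training recurrent neural networks. arXiv:1810.12065.

[13] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.

[14] R. Y. Zhang, S. Sojoudi, J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. JMLR 20, 2019.

## A Appendix

Throughout, $\beta=1-\alpha$, the $j$-th coordinate of $z$ is $z^{(j)}$, and $e_j$ is the $j$-th unit vector.

### A.1 BPTT gradients and traps

For a direction $E$ in parameter space, the chain rule gives

$$v_0=0,\qquad v_t=F_E(\tilde z_{t-1})+\beta(A+WD_{t-1})v_{t-1},\qquad \langle g,E\rangle=2\sum\langle z_t-x_t,v_t\rangle,\tag{2}$$

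where the diagonal matrix $D_t$ holds the chosen slopes of $\phi$ at $\tilde z_t$. We use two facts.

**(G1)** The one-sided derivative of $\mathcal L$ in direction $E$ equals $\langle g,E\rangle$ for some BPTT gradient $g$. To see this, proceed forward in time. Wherever $\tilde z_t^{(j)}=0$, choose slope $1$ if $v_t^{(j)}>0$ and slope $0$ otherwise.

**(G2)** BPTT gradients are locally bounded, and their limits along convergent parameters and data are BPTT gradients. Indeed, $g$ is continuous in the parameters, data and slopes. The slopes lie in a compact set, and their admissibility is a closed condition.

Let $B$ be a trap. By (G1), $\mathcal L$ decreases inward at each boundary point, so its minimum on $B$ is interior. By (G2) and compactness, $B$ remains a trap for nearby data. For the same reason, $\langle g,\theta-\theta_c\rangle\ge m>0$ on an outer shell of $B$ of some thickness $\zeta>0$.

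Let $G$ bound the gradients on $B$, and take $\eta\le\min(\zeta/G,\,2m/G^2)$. A step from the shell does not increase $\|\theta-\theta_c\|$, and a step from further inside cannot cross the shell. Hence gradient descent stays in $B$.

### A.2 Proofs of theorems

#### A.2.1 Proof of Theorem 1

Let $z_t,z'_t$ be the GTF states of $\theta,\theta'$ on one sequence, and put $d_t=z_t-z'_t$. Define $v_t$ by (2) with $E=\theta-\theta'$. By linearity in the parameters,

$$d_t=F_E(\tilde z_{t-1})+F_{\theta'}(\tilde z_{t-1})-F_{\theta'}(\tilde z'_{t-1}).$$

The term $F_E(\tilde z_{t-1})$, including any input term, cancels in $d_t-v_t$. Since $\tilde z_{t-1}-\tilde z'_{t-1}=\beta d_{t-1}$,

$$\|d_t-v_t\|\le q\big(\|d_{t-1}\|+\|v_{t-1}\|\big).$$

Put $m_t^\pm=\|d_t\pm v_t\|^2$, so that $m_0^\pm=0$. The parallelogram law gives

$$m_t^-\le2q^2\big(\|d_{t-1}\|^2+\|v_{t-1}\|^2\big)=q^2(m_{t-1}^-+m_{t-1}^+).$$

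By induction, $m_t^-\le\sum_{s=1}^{t-1}q^{2(t-s)}m_s^+$. Sum over times and sequences, and let $d,v$ denote the stacked vectors. Each $m_s^+$ receives a coefficient of at most $\kappa$, so

$$\|d-v\|^2\le\kappa\|d+v\|^2.\tag{3}$$

(i) Inequality (3) reads $2\langle d,v\rangle\ge\gamma(\|d\|^2+\|v\|^2)$. Hence $\|\gamma v-d\|^2\le(1-\gamma^2)\|d\|^2$. Let $\rho$ be the stacked error $z-x$. Then

$$\begin{aligned}2\gamma\langle\rho,v\rangle&\ge2\langle\rho,d\rangle-2\sqrt{1-\gamma^2}\,\|\rho\|\|d\|\\&\ge2\langle\rho,d\rangle-(1-\gamma^2)\|\rho\|^2-\|d\|^2\\&=\gamma^2\|\rho\|^2-\|\rho-d\|^2.\end{aligned}$$

Since $\|\rho\|^2=\mathcal L(\theta)$ and $\|\rho-d\|^2=\mathcal L(\theta')$, this is (1).

At a local minimum $\theta$ on the convex set $\Theta_r$, (G1) provides for each $\theta'\in\Theta_r$ a gradient with $\langle g,\theta-\theta'\rangle\le0$. Thus $\mathcal L(\theta)\le\gamma^{-2}\mathcal L(\theta')$.

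(ii) Take $\theta'=\theta^*$, so that $d=\rho$. For $\kappa\le1$, (3) gives $\langle g,\theta-\theta^*\rangle=2\langle d,v\rangle\ge0$ on $\Theta_r$. If a trap in $\Theta_r$ missed $\theta^*$, this inner product would be negative at its boundary point nearest to $\theta^*$. ∎

#### A.2.2 Proof of Corollary 1

Projection onto $K$ does not increase the distance to $\theta'$. By (1) and $\|g\|^2\le\Gamma\mathcal L$,

$$\|\theta_{j+1}-\theta'\|^2\le\|\theta_j-\theta'\|^2-2\eta\gamma(1-\epsilon)\mathcal L(\theta_j)+2\eta\gamma^{-1}\mathcal L(\theta').$$

Sum over $j<n$ and rearrange. ∎

#### A.2.3 Proof of Theorem 2

We first build a spurious minimum within a plane of parameters. We then add data that confine training to a neighborhood of that plane.

For $0<p<r$, write $\kappa_p=\sum_{j=1}^{T-1}(\beta p)^{2j}$. In case (i), choose $p$ and $0<\xi<\kappa_p$ such that

$$\xi^2+\kappa_p>R'\,\frac{\kappa_p(1-\xi)^2}{1+\kappa_p}.\tag{4}$$

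This is possible because the left side divided by the fraction tends to $R(\kappa_p)$ as $\xi\uparrow\kappa_p$, and $R(\kappa_p)\to R(\kappa)$ as $p\uparrow r$.

In case (ii), take $\xi=1$ and choose $p$ with $\kappa_p>1$. If $r>1$, also require $p>1$. In both cases $0<\xi\le1$ and $\xi<\kappa_p$.

**Step 1: A plane of networks.** Let $u\in(0,1)$ be small. We will impose finitely many conditions on it, all of which hold as $u\to0$. Put

$$c=p(u+1/u),\qquad w^\circ=\frac{uc}{1+c^2},$$

so that $c\to\infty$ and $w^\circ\to0$.

Label the units $0,\dots,T+1$. Define a rest state $\bar z$ by $\bar z^{(1)}=u$, $\bar z^{(T+1)}=0$, and $\bar z^{(j)}=c$ otherwise. Let $\theta(w,b)$ have $A=0$ and $h=\bar z-W\bar z$, where the only nonzero entries of $W$ are

$$W_{1,0}=w,\quad W_{1,T+1}=-u,\quad W_{2,1}=b,\quad W_{j+1,j}=p\ \ (2\le j<T),\quad W_{0,T}=p.$$

Its map is $z\mapsto\bar z+W(\phi(z)-\bar z)$. The rows of $W$ have disjoint supports. For $|w|,|b|\le p$ and small $u$, we therefore have $\|W\|\le\sqrt{p^2+u^2}<r$.

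These networks form an affine plane $V_0$ with directions

$$E_1:\ (W_{1,0},h^{(1)})=(1,-c),\qquad E_2:\ (W_{2,1},h^{(2)})=(1,-u).$$

Let $\theta^\circ=\theta(w^\circ,p)$. Then

$$\langle\theta^\circ,E_1\rangle=w^\circ-c(u-w^\circ c)=0,\qquad \langle\theta^\circ,E_2\rangle=p-u(c-pu)=0.$$

Thus $\theta^\circ$ is the point of $V_0$ nearest to the origin.

**Step 2: Two sequences.** Define the positive numbers

$$\sigma=\frac{1+u}{\beta(p-w^\circ)},\qquad \sigma'=\frac1u\Big(w^\circ\sigma+\frac{u+\alpha\xi}{\beta}\Big),\qquad a=\sqrt{\frac{u(1-u)}2}.$$

The *pulse sequence* is

$$x_0=\bar z+\sigma e_0+\sigma'e_{T+1},\qquad x_1=\bar z+\xi e_1,\qquad x_t=\bar z-p^{t-1}e_t\quad(2\le t\le T).$$

The *probe sequence* is

$$x_0=\bar z+ae_1,\qquad x_t=\bar z-ap^te_{t+1}\quad(1\le t\le T-1).$$

Let $\mathcal L_0$ be their joint loss. On $V_0$ we use the affine coordinates

$$y=\beta(w\sigma-u\sigma')+\alpha\xi=-u+(1+u)\frac{w-w^\circ}{p-w^\circ},\qquad \nu=\frac bp.$$

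On the pulse sequence, $\tilde z_1=\bar z+ye_1$. The errors at times $1$ and $2$ are $\beta^{-1}(y-\xi)e_1$ and $p(\nu\max(y,-u)+1)e_2$. On the probe sequence, the error at time $1$ is $pa(\nu+1)e_2$.

For $|y|,|\nu|\le2$ and large $c$, units $2,\dots,T$ stay positive. Each later step therefore moves the error to the next unit and multiplies it by $\beta p$. Both sequences end when the error reaches unit $T$. Summing the squared errors gives $\beta^2\mathcal L_0=f(y,\nu)$, where

$$f(y,\nu)=(y-\xi)^2+\kappa_p\big(\nu\max(y,-u)+1\big)^2+\kappa_pa^2(\nu+1)^2.\tag{5}$$

The point $\theta^\circ$ has coordinates $(-u,1)$. Let $\theta^*$ have coordinates $y=(\xi+\kappa_p)/(1+\kappa_p)\in(0,1]$ and $\nu=-1$. Its weights satisfy $w\in(w^\circ,p]$ and $b=-p$, so $\theta^*\in\Theta_r$. By (5),

$$\beta^2\mathcal L_0(\theta^\circ)=(u+\xi)^2+\kappa_p(1-u^2),\qquad \beta^2\mathcal L_0(\theta^*)=\frac{\kappa_p(1-\xi)^2}{1+\kappa_p}.$$

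In case (i), (4) gives $\mathcal L_0(\theta^\circ)>R'\mathcal L_0(\theta^*)$ for small $u$. In case (ii), $\theta^*=\theta(p,-p)$ has zero loss and so generates both sequences, while $\mathcal L_0(\theta^\circ)>0$.

**Step 3: The gradient points outward within the plane.** Put $Y=y+u$ and $S=\nu-1$. As $(Y,S)\to0$,

$$\partial_yf\to-2(u+\xi)\ \text{ for }Y<0,\qquad \partial_yf\to2\big(\kappa_p(1-u)-u-\xi\big)\ \text{ for }Y>0.$$

The first limit is negative. The second is positive for small $u$, because $\xi<\kappa_p$. Since $2a^2=u(1-u)$, we also have

$$\partial_\nu f=2\kappa_p(u^2+a^2)S+O(|Y|).$$

In (2) with $E=\theta-\theta^\circ$, a zero ReLU argument can occur only at unit $T+1$, or at unit $1$ when $Y=0$. In both cases the corresponding entry of $v_t$ vanishes, so the chosen slope is irrelevant. Thus there is $c_1>0$ such that every BPTT gradient $g$ of $\mathcal L_0$ satisfies

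$$\beta^2\langle g,\theta-\theta^\circ\rangle\ge c_1|Y|+2\kappa_p(u^2+a^2)S^2-O(|Y||S|)>0\tag{6}$$

at all $\theta\in V_0\setminus\{\theta^\circ\}$ near $\theta^\circ$.

Now fix $u$, requiring also $w^\circ p^T<1$. The entrywise absolute value $|A|+|W|$ then has spectral radius $(w^\circ p^T)^{1/(T+1)}<1$ at $\theta^\circ$. Choose $\varepsilon>0$ such that the closed ball $U$ of radius $2\varepsilon$ about $\theta^\circ$ has the following properties:

- $U$ lies in the interior of $\Theta_r$, and (6) holds on $U\cap V_0\setminus\{\theta^\circ\}$.
- On $U$ we have $\mathcal L_0>R'\mathcal L_0(\theta^*)$ in case (i), and $\mathcal L_0>0$ in case (ii).
- On $U$ the spectral radius of $|A|+|W|$ is below $1$.

**Step 4: Data that fix the other parameters.** Let $0<\delta<c/u$. For $i=1,2$, obtain $E_i^\delta$ from $E_i$ by setting $A_{ii}=\delta$. The only nonzero component of $F_{E_i^\delta}$ is its $i$-th one, namely

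$$\Delta_1(x)=\phi(x^{(0)})-c+\delta x^{(1)},\qquad \Delta_2(x)=\phi(x^{(1)})-u+\delta x^{(2)}.$$

Let $X_\delta=\{x:\Delta_1(x)=\Delta_2(x)=0\}$. We claim that every linear relation on $X_\delta$ among the functions $1,x^{(j)},\phi(x^{(j)})$ is a combination of $\Delta_1$ and $\Delta_2$.

On $X_\delta$, the coordinates $x^{(1)},x^{(2)}$ are functions of $x^{(0)}$, and all other coordinates are free. As functions of $x^{(0)}$, the terms $\phi(x^{(0)})$, $\phi(x^{(1)})$ and $\phi(x^{(2)})$ have breakpoint sets $\{0\}$, $\{0,c\}$ and $\{c-\delta u,c\}$. Inspect the breakpoints $c-\delta u$, $c$ and $0$ in this order. It follows that the three terms, together with $1$ and $x^{(0)}$, are linearly independent. They remain so together with $x^{(j)},\phi(x^{(j)})$ for $j\ge3$. From any relation we can eliminate $x^{(1)},x^{(2)}$ using $\Delta_1,\Delta_2$, and the remainder must be trivial. This proves the claim.

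By finite dimensionality, some finite set $X\subset X_\delta$ has the same relations. Suppose $F_E$ vanishes on $X$. Because $A$ is diagonal, the $i$-th component of $F_E$ contains no linear term other than $x^{(i)}$. It is therefore a multiple of $\Delta_i$ for $i=1,2$, and zero otherwise. Hence the convex quadratic

$$P(\theta)=\sum_{x\in X}\|F_\theta(x)-F_{\theta^*}(x)\|^2$$

vanishes exactly on the plane $V_\delta=\theta^*+\operatorname{span}(E_1^\delta,E_2^\delta)$.

For every $x\in X$, add $N$ copies of the one-step sequence $(x,F_{\theta^*}(x))$. The full loss is

$$\mathcal L=\mathcal L_0+NP.$$

We have $\mathcal L\ge\mathcal L_0$ and $\mathcal L(\theta^*)=\mathcal L_0(\theta^*)$. The required loss bounds thus hold on $U$, and the data are noise-free in case (ii).

**Step 5: The trap.** Let $\theta_\delta$ be the point of $V_\delta$ nearest to the origin. By Step 1, $\theta_\delta\to\theta^\circ$ as $\delta\to0$. Let $B$ be the closed ball of radius $\varepsilon$ about $\theta_\delta$. For small $\delta$ we have $B\subset U$, and every BPTT gradient $g$ of $\mathcal L_0$ satisfies

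$$\langle g,\theta-\theta_\delta\rangle>0\qquad\text{for }\theta\in V_\delta\cap\partial B.\tag{7}$$

Otherwise, by (G2), a limit of counterexamples as $\delta\to0$ would contradict (6). Fix such a $\delta$.

A BPTT gradient of $\mathcal L$ has the form $g+N\nabla P$, and $\langle\nabla P(\theta),\theta-\theta_\delta\rangle=2P(\theta)$. Suppose $B$ fails to be a trap for arbitrarily large $N$. Then there are boundary points with

$$\langle g,\theta-\theta_\delta\rangle\le-2NP(\theta)\le0.$$

The left side is bounded, so $P\to0$ along these points. Any limit contradicts (7). Thus $B$ is a trap for all large $N$.

**Step 6: Descent from a small initialization.** We use the classical fact that gradient descent on least squares, started at zero, approaches the solution of least norm. Let $H$ be the Hessian of $P$, with smallest positive eigenvalue $\lambda$. For $\eta N\|H\|\le1$, the map

$$\Psi(\theta)=\theta-\eta N\nabla P(\theta)=\theta_\delta+(I-\eta NH)(\theta-\theta_\delta)$$

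is nonexpansive. Since $\theta_\delta\perp\ker H$,

$$\|\Psi^j(0)-\theta_\delta\|\le e^{-j\eta N\lambda}\|\theta_\delta\|.$$

Choose $\tau>0$ with $e^{-\tau\lambda}\|\theta_\delta\|\le\varepsilon/4$. Let $G$ bound the BPTT gradients of $\mathcal L_0$ within distance $\|\theta_\delta\|+\varepsilon$ of $\theta_\delta$. Neither constant depends on $N$. Take $N\ge4\tau G/\varepsilon$ large enough for Step 5. Then take $\eta\le\varepsilon/(4G)$ small enough for the condition above and for Appx. A.1.

Gradient descent reads $\theta_{j+1}=\Psi(\theta_j)-\eta g_j$, where $g_j$ is a BPTT gradient of $\mathcal L_0$. Let $\|\theta_0\|\le\varepsilon/4$ and $n=\lceil\tau/(\eta N)\rceil$. Induction gives

$$\|\theta_j-\Psi^j(0)\|\le\varepsilon/4+j\eta G\le3\varepsilon/4\qquad(j\le n),$$

which also keeps each iterate in the region where $G$ is valid. Hence $\theta_n\in B$, and all later iterates remain in $B$.

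**Step 7: The dynamical regimes.** For $\theta\in B$ we have, entrywise,

$$|F_\theta(z)-F_\theta(z')|\le(|A|+|W|)\,|z-z'|.$$

The matrix has spectral radius below $1$. Some iterate of $F_\theta$ is thus a contraction, and $F_\theta$ has a globally attracting fixed point.

Now consider the teacher $\theta(p,-p)$ with $p>1$. After one step, unit $T+1$ equals $0$. From then on, each unit of the ring $0,\dots,T$ is a monotone function of its predecessor. So there is a scalar map $\psi$ with

$$z^{(0)}_{t+T+1}-c=\psi\big(z^{(0)}_t-c\big).$$

By monotonicity, the deviations $d$ for which all units met in one round are positive form an interval $(-\ell_-,\ell_+)$ around $0$. This interval is bounded, since unit $0$ is cut off for very negative $d$ and unit $2$ for very positive $d$. On it, $\psi(d)=-\Lambda d$ with $\Lambda=p^{T+1}>1$. Beyond either endpoint some unit stays cut off, so $\psi$ is constant there. Hence $\bar z$ is the teacher's only fixed point, and it is unstable.

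Assume $\ell_+\le\ell_-$, the other case being symmetric. Every $d\ne0$ eventually lies outside the interval, and lies in $[\ell_+,\infty)$ at most one iteration later. It is then mapped to $d_1=-\Lambda\ell_+$. Since

$$d_2=\psi(d_1)=\Lambda\min(\Lambda\ell_+,\ell_-)>\ell_+,$$

the pair $\{d_1,d_2\}$ is a 2-cycle of $\psi$, and $\psi$ is constant near $d_2$.

Start the teacher near $\bar z$, with unit $T+1$ at $0$ and every ring unit off its rest value. Each of the $T+1$ interleaved subsequences of $z_t^{(0)}-c$ ends on this 2-cycle. The state is eventually a function of the last $T+1$ values of $z^{(0)}$, so the orbit lands on a cycle of order at least $2$. Every sufficiently small perturbation of this cycle disappears in a bounded number of steps, because $\psi$ is constant near $d_2$. The cycle is therefore stable. ∎

#### A.2.4 Proof of Corollary 2

If $q\le1/\sqrt2$, then $\kappa<1$ for every finite horizon, and Theorem 1(i) applies with $\mathcal L^*=0$. If $q>1/\sqrt2$, then $\kappa>1$ for large $T$, and Theorem 2(ii) applies. It remains to produce a single series in the latter case.

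Choose $p<r$ with $1/\sqrt2<\beta p<1$, and $T$ with $\kappa_p>1$. Use Steps 1–4 with $\xi=1$, but set $W_{0,T}=0$, which does not affect (5). Add inputs $s_t\in\mathbb R^M$, with $C=I$ at $\theta^*$ and on the planes $V_0,V_\delta$. Take $u$ and $\varepsilon$ so small that $\beta(\|A\|+\|W\|)\le q'<1$ on $U$ and the pulse sequence alone has positive loss on $U$.

Any list of states becomes a teacher orbit under the inputs $s_t=x_t-F_{\theta^*}(x_{t-1})$, where $F$ still denotes the map without inputs. We list the pulse sequence, then the probe sequence, and then $N$ rounds of a closed walk on $X$ that traverses every ordered pair.

Let $\mathcal L_0$ now denote the loss up to and including the first state of the walk. For $C=I$ it does not depend on $\delta$ or $N$. On $V_0$ near $\theta^\circ$, the error at the end of each of the first two parts sits in unit $T$, which has no outgoing connection. Each following part thus starts with zero error, and (5) still holds. By (6), $\mathcal L_0$ exceeds $\mathcal L_0(\theta^\circ)$ by at least some $3\zeta>0$ on the circle of radius $\varepsilon$ about $\theta^\circ$ in $V_0$.

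Take points $\theta_\delta\in V_\delta$ converging to $\theta^\circ$, and let $B$ be the ball of radius $\varepsilon$ about $\theta_\delta$. At $\theta_\delta$, the error entering the walk tends to $0$ with $\delta$, and it then contracts by $q'$ at each step. For a fixed small $\delta$ and all $N$, we therefore have $B\subset U$ and

$$\mathcal L(\theta_\delta)\le\mathcal L_0(\theta_\delta)+\zeta,\qquad \mathcal L_0\ge\mathcal L_0(\theta_\delta)+2\zeta\ \text{ on }V_\delta\cap\partial B.\tag{8}$$

Let $P'$ be the sum of squared one-step errors over one round of the walk. If $P'(\theta)=0$, varying the second state of a pair shows that $C-I$ annihilates all differences of points of $X$. These span $\mathbb R^M$, since no nonzero combination of $\Delta_1,\Delta_2$ is affine. So $C=I$, and $\theta\in V_\delta$ by Step 4.

On $B$, each one-step error is at most the sum of two consecutive GTF errors in norm. Hence $NP'\le4\mathcal L$ on $B$. Suppose that for arbitrarily large $N$ some point of $\partial B$ has loss at most $\mathcal L(\theta_\delta)$. A limit of such points lies in $V_\delta\cap\partial B$ and has $\mathcal L_0\le\mathcal L_0(\theta_\delta)+\zeta$, contradicting (8). For large $N$, the minimum of $\mathcal L$ on $B$ is thus interior. It is a local minimum with positive loss. ∎
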